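\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hth}{\widehat{\theta}}

\title{Optimal concentration inequalities of MLE\\ without exponential moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the maximum likelihood estimator (MLE) in a correctly specified model whose negative log-likelihood is $c_H$-strongly convex. For a scalar parameter, we remove both the Lipschitz condition and the exponential moment condition from the concentration theorem of Yang, Liu and Wei. Each tail of the error is at most $e^{-nc_Ht^2/2}$, which is best possible for every $n$ and $t$. In dimension $d\ge2$, when the score has $p\ge1$ moments, we prove explicit inequalities of Gaussian type and show that the worst-case exponent is exactly $\alpha(2-\alpha)nc_Ht^2/2$, where $\alpha=\min\{1,p/(d-1)\}$. Thus the Gaussian exponent is guaranteed if and only if $p\ge d-1$.
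\end{abstract}

\section{Introduction}

Consider positive densities $f(x,\theta)$ with respect to a $\sigma$-finite measure, indexed by a convex set $\Theta\subset\R^d$, and put $l=-\log f$. We observe i.i.d.\ $X_1,\dots,X_n$ with density $f(\cdot,\theta^*)$, $\theta^*\in\Theta$. The MLE is
\begin{equation}\label{eq:MLE}
\hth\in\mathop{\arg\min}_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n l(X_i,\theta),
\end{equation}
and we assume throughout that a measurable minimizer exists. We ask how fast $\pr\{|\hth-\theta^*|\ge t\}$ decays, and how many moments this decay requires.

For $d=1$, \citet[Theorem 1]{YLW} sharpened a result of \citet{Miao} by means of the unbounded difference method of \citet{MP}. They assume that $l$ is strongly convex in $\theta$, that the score is Lipschitz in $x$, and that the data are sub-Gaussian or sub-exponential. The variable $\hth-\E\hth$ then inherits the tail of the data. For heavier tails they change the estimator to a log-truncated one. Exponential moment conditions also underlie the theory of \citet{GS} and \citet{Spokoiny}, the bounds of \citet{OB} and \citet{Escande}, and the recent sub-Gaussian bound for the scalar MLE of \citet{BD}. Several of these results allow misspecification or non-convex losses, which we do not treat. For logistic regression, \citet{CPZ} found the worst-case order of the quantiles of the log-likelihood ratio.

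The work closest to ours uses the correctness of the model. \citet[Sections I.5 and III.3]{IH} derive exponential bounds, with unspecified constants and without convexity, when the score has more than $d$ moments. For a scalar concave log-likelihood, \citet[Section 6.1]{Pinelis} bounds each tail by the $n$th power of a Hellinger affinity. Under $c_H$-strong convexity his argument gives $e^{-nc_Ht^2/8}$, a quarter of the optimal exponent. \citet{KK} and \citet{Shen} give sufficient conditions for the large deviation optimality of the MLE. To our knowledge, neither the number of moments needed for the Gaussian exponent nor the exponent available with fewer moments was known. We determine both. Our contributions are as follows.
\begin{itemize}
\item For $d=1$, strong convexity alone gives the optimal tail bound around $\theta^*$ (Theorem \ref{thm:scalar}). Its centered version implies both tail inequalities in Theorem 1 of \citet{YLW} at every interior $\theta^*$.

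\item For $d\ge2$, any moment of order $p\ge1$ of the score gives an explicit bound of Gaussian type for the untruncated MLE (Theorem \ref{thm:multi}). When $p\ge2$, the resulting oracle inequality depends only logarithmically on the condition number (Corollary \ref{cor:oracle}).

\item The exponent in Theorem \ref{thm:multi} is optimal for every $d$ and $p$ (Theorem \ref{thm:lower} and Corollary \ref{cor:exact}). Bounded Fisher information guarantees the Gaussian exponent for $d\le3$, and exactly the fraction $4(d-2)/(d-1)^2$ of it for $d\ge4$.
\end{itemize}

\textbf{Notations}. We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball and $\Id$ for the identity matrix. The gradient and Hessian of $l$ in $\theta$ are $\dot l$ and $\ddot l$. Expectation under the parameter $\theta$ is $\E_\theta$, while $\pr$, $\E$ and $\|Y\|_p=(\E|Y|^p)^{1/p}$ refer to $\theta^*$. We write $Y\sim\operatorname{subG}(\sigma^2)$ if $\E e^{sY}\le e^{s^2\sigma^2/2}$ for all real $s$. A standard normal variable has density $\phi$, distribution function $\Phi$ and $L_p$-norm $m_p$. The log-likelihood ratio is
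\[
\Lambda_n(\theta)=\sum_{i=1}^n\{l(X_i,\theta^*)-l(X_i,\theta)\},\qquad\text{so that}\qquad \E e^{\Lambda_n(\theta)}=1 .
\]

\section{From scalar MLE to multivariate MLE}

\subsection{Non-asymptotic results for scalar MLE}

Our basic assumption is that, for some $c_H>0$,
\begin{center}
(C.1).\quad $\theta\mapsto l(x,\theta)-c_H|\theta|^2/2$ is convex on $\Theta$ for every $x$.
\end{center}
\citet{YLW} take $d=1$ and a smooth $l$. In addition to (C.1) they assume, for a metric $\varrho$ on the sample space,
\begin{center}
(C.2).\quad $|\dot l(x,\theta)-\dot l(y,\theta)|\le c_l\,\varrho(x,y)$ for all $x,y,\theta$.
\end{center}
Put $V=c_l\varrho(X_1,X_2)$, $K_1=\sup_{j\ge1}(\E V^j/j!)^{2/j}$ and $K_2=\sup_{j\ge1}\{\E V^{2j}/(2j-1)!!\}^{1/j}$. Their Theorem 1 bounds $\pr\{|\hth-\E\hth|>t\}$ by
\begin{equation}\label{eq:YLW}
2\exp\Big\{-\frac{nc_H^2t^2}{16K_2}\Big\}\qquad\text{and}\qquad
2\exp\Big\{-\frac{nc_H^2t^2}{4K_1+2c_H\sqrt{K_1}\,t}\Big\}
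\end{equation}
when $K_2<\infty$ and $K_1<\infty$, respectively. The following theorem needs neither (C.2), nor moments, nor differentiability.

\begin{theorem}[Optimal concentration of scalar MLE]\label{thm:scalar}
Let $d=1$ and assume {\rm(C.1)}. Let $n\ge1$ and $t>0$.

{\rm(i)}. We have
\begin{equation}\label{eq:scalar}
\max\big[\pr\{\hth-\theta^*\ge t\},\ \pr\{\hth-\theta^*\le-t\}\big]\le e^{-nc_Ht^2/2}.
\end{equation}
For every $n$, $t$ and $c_H$, the supremum of the left side over all models satisfying {\rm(C.1)} equals the right side.

{\rm(ii)}. Moreover, $|\E\hth-\theta^*|\le(nc_H)^{-1/2}$, $\hth-\E\hth\sim\operatorname{subG}(8/(nc_H))$, and
\begin{equation}\label{eq:centered}
\pr\{|\hth-\E\hth|\ge t\}\le2e^{-nc_Ht^2/4}.
\end{equation}
\end{theorem}

\textbf{Remark 1.} Suppose that $\theta^*$ is an interior point and that either bound in \eqref{eq:YLW} applies. Then $\dot l(X,\theta^*)$ has a finite moment generating function near zero. Condition (C.1) and $\E e^{\Lambda_1(\theta^*+u)}=1$ give $\E e^{-u\dot l(X,\theta^*)}\ge e^{c_Hu^2/2}$ for small $|u|$. Expanding at $u=0$ shows that $\operatorname{Var}\dot l(X,\theta^*)\ge c_H$. By (C.2), $\E V^2\ge2c_H$, so $K_2\ge2c_H$ and $K_1\ge c_H$. Hence \eqref{eq:centered} improves the first exponent in \eqref{eq:YLW} by the factor $4K_2/c_H\ge8$. It also improves the second exponent for every $t$, and turns its linear growth into quadratic growth.

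\subsection{Multivariate MLE under finite moments}

From now on $d\ge2$. Theorem \ref{thm:lower} will show that (C.1) alone no longer gives concentration. We add a moment condition of order $p\ge1$ at the radius $t$ under consideration:
\begin{quote}
(C.3).\quad The ball $\theta^*+t\B$ lies in $\Theta$, each $l(x,\cdot)$ is continuously differentiable on it, and $\E_\theta|\langle v,\dot l(X,\theta)\rangle|^p\le\sigma^p$ for all $\theta$ in this ball and all $|v|=1$.
\end{quote}
For $p=2$ this says that the Fisher information is at most $\sigma^2\Id$ on the ball. Set
\[
k=d-1,\quad q=\min\{p,k\},\quad \alpha=\frac qk,\quad r=t\sqrt{nc_H},\quad
A=\begin{cases}t\sigma\sqrt{n/q},&p\ge2,\\ t\sigma n,&1\le p<2.\end{cases}
\]
The first step is a maximal inequality for the likelihood ratio, which needs only convexity.

\begin{proposition}\label{prop:max}
Suppose that each $l(x,\cdot)$ is convex and that {\rm(C.3)} holds. Then
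\begin{align}
\pr\Big\{\max_{|\theta-\theta^*|=t}\Lambda_n(\theta)\ge s\Big\}&\le\Big(\frac{5000As}{k}\Big)^qe^{-\alpha s},&& s\ge10k,\label{eq:sphere}\\
\pr\Big\{\max_{|\theta-\theta^*|\le t}\Lambda_n(\theta)\ge s\Big\}&\le\frac sk\Big(\frac{14000As}{k}\Big)^qe^{-\alpha s},&& s\ge11k.\label{eq:ball}
\end{align}
\end{proposition}

Our main result follows. Its first inequality comes directly from Proposition \ref{prop:max}. The second makes further use of independence and raises the coefficient $\alpha$ to $\alpha(2-\alpha)$.

\begin{theorem}[Concentration of multivariate MLE]\label{thm:multi}
Assume {\rm(C.1)}, {\rm(C.3)} and $r^2\ge20k$. Then
\begin{equation}\label{eq:first}
\pr\{|\hth-\theta^*|\ge t\}\le\Big(\frac{2500Ar^2}{k}\Big)^q\exp\Big\{-\frac{\alpha\,nc_Ht^2}2\Big\}
\end{equation}
and
\begin{equation}\label{eq:second}
\pr\{|\hth-\theta^*|\ge t\}\le\big\{20000(1+A)r^{12}\big\}^{qd}
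\exp\Big\{-\frac{\alpha(2-\alpha)\,nc_Ht^2}2+\frac{d\,c_Ht^2}8\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}[Oracle inequality of MLE]\label{cor:oracle}
Let $p\ge2$ and $\delta\in(0,1)$. Define the condition number $\kappa=\max\{1,\sigma^2/c_H\}$, put $L=9+\frac12\log(\kappa/\alpha)+q^{-1}\log(1/\delta)$, and let
\[
t^2=\frac1{nc_H}\Big[\frac2\alpha\log\frac1\delta+(d-1)\Big\{18+\log\frac\kappa\alpha+4\log L\Big\}\Big].
\]
Under {\rm(C.1)} and {\rm(C.3)}, $|\hth-\theta^*|<t$ with probability at least $1-\delta$.
\end{corollary}

\textbf{Remark 2.} The usual inequality $|\hth-\theta^*|\le|\sum_i\dot l(X_i,\theta^*)|/(nc_H)$ bounds $nc_H|\hth-\theta^*|^2$ by $\kappa d/\delta$ when $p=2$, and by a multiple of $\kappa\{d+\log(1/\delta)\}$ for sub-Gaussian scores. Corollary \ref{cor:oracle} is logarithmic in both $\kappa$ and $1/\delta$, already for $p=2$. For $p\ge d-1$, its term $2\log(1/\delta)$ is that of the Gaussian location model.

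At small radii, (C.1) can be dropped and $c_H$ replaced by the Fisher information.

\begin{corollary}\label{cor:fisher}
Suppose that each $l(x,\cdot)$ is convex on $\Theta$ and twice continuously differentiable on a fixed ball around $\theta^*$ on which {\rm(C.3)} holds. Let $I(\theta^*)=\E\ddot l(X,\theta^*)$ be finite, with smallest eigenvalue $\lambda>0$. For every $c\in(0,\lambda)$ and all sufficiently small $t>0$,
\[
\limsup_{n\to\infty}\frac1n\log\pr\{|\hth-\theta^*|\ge t\}\le-\frac{\alpha(2-\alpha)ct^2}2 .
\]
\end{corollary}

\subsection{Optimality of the exponent}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $r_0$, depending only on $d$, with the following property. For all $n\ge1$ and $c_H,t>0$ with $r\ge r_0$, each statement below holds in some model on $\Theta=\R^d$ which satisfies {\rm(C.1)} and has an infinitely differentiable log-likelihood.

{\rm(i)}. Condition {\rm(C.3)} holds with $p=2$ and $\sigma^2=c_He^{3r^2/k}$, and $\pr\{|\hth-\theta^*|\ge t\}\ge1/17$.

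{\rm(ii)}. For a given $p\in[1,k]$, condition {\rm(C.3)} holds with $\sigma^p=(1+r^{-p})m_p^pc_H^{p/2}$, and
\[
\pr\{|\hth-\theta^*|\ge t\}\ge n^{-(p/2-1)_+}\,r^{-3p-2}\exp\Big\{-\frac{\alpha(2-\alpha)\,nc_Ht^2}2\Big\}.
\]
\end{theorem}

Part (i) shows that Theorem \ref{thm:scalar} has no analogue under (C.1) alone when $d\ge2$. It also shows that, for $p=2$ and large $\kappa$, the term $(d-1)\log\kappa$ in Corollary \ref{cor:oracle} is necessary up to a factor of $3$. Part (ii) matches the exponent of \eqref{eq:second}.

\begin{corollary}[Exact exponent]\label{cor:exact}
Fix $d\ge2$, $p\ge1$, $c_H,t>0$ and $\sigma>m_p\sqrt{c_H}$. Let $\mathcal M$ be the class of models satisfying {\rm(C.1)} and {\rm(C.3)}, and write $\pi_n=\pr\{|\hth-\theta^*|\ge t\}$. Then
\[
\lim_{n\to\infty}\ \sup_{\mathcal M}\frac{\log\pi_n}n=\sup_{\mathcal M}\ \liminf_{n\to\infty}\frac{\log\pi_n}n=-\frac{\alpha(2-\alpha)c_Ht^2}2 .
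\]
\end{corollary}

\textbf{Remark 3.} The value $m_p\sqrt{c_H}$ is the $\sigma$ of the model $N(\theta,\Id/c_H)$. So for $p<d-1$, an arbitrarily small excess over the Gaussian moment already permits the full loss in the exponent. In our examples, $n-1$ Gaussian observations move the estimate a fraction $\beta$ of the distance $t$, at cost $\beta^2r^2/2$ in log-probability. One rare observation, whose likelihood is a thin ridge, moves it the rest of the way at cost about $\alpha(1-\beta)r^2$. The total is smallest at $\beta=\alpha$. We do not claim that the polynomial factors in Theorem \ref{thm:multi} are optimal.

\section{Proofs}

\begin{lemma}\label{lem:concave}
Let $\varphi:[0,h]\to\R$ satisfy $\varphi(0)=0$ and attain its maximum at $h$. If $\varphi(u)+au^2/2$ is concave, then $\varphi(u)\ge a(uh-u^2/2)$ on $[0,h]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
For $0<s<1$ we have $\varphi(h)\ge\varphi(sh)\ge s\varphi(h)+as(1-s)h^2/2$. Hence $\varphi(h)\ge ash^2/2$, and letting $s\to1$ gives $\varphi(h)\ge ah^2/2$. Substituting back, $\varphi(sh)\ge a(s-s^2/2)h^2$.
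\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
(i) Let $H=\sqrt{nc_H}(\hth-\theta^*)$ and $u>0$. On the event $\{H\ge u\}$, Lemma \ref{lem:concave} gives $\Lambda_n(\theta^*+u/\sqrt{nc_H})\ge uH-u^2/2$. This event is empty if the point $\theta^*+u/\sqrt{nc_H}$ is outside $\Theta$. Since the likelihood ratio has mean one,
\begin{equation}\label{eq:key}
\E\big[e^{uH-u^2/2}\,1\{H\ge u\}\big]\le1 .
\end{equation}
Thus $\pr\{H\ge u\}\le e^{-u^2/2}$. The same holds for $-H$, which proves \eqref{eq:scalar}.

For optimality, take $\Theta=\R$, $\theta^*=0$, $0<\tau^2<1/c_H$ and $\rho=1-c_H\tau^2$. Draw $Y\sim N(\theta,\tau^2)$. Report a symbol $\star$ with probability $\psi(Y)=\exp\{-c_H(Y-t)^2/(2\rho)\}$, and report $Y$ otherwise. As dominating measure use a unit mass at $\star$ plus $\{1-\psi(y)\}dy$. Then $f(y,\theta)$ is the $N(\theta,\tau^2)$ density and $f(\star,\theta)=\sqrt\rho\,e^{-c_H(\theta-t)^2/2}$, so (C.1) holds. If every observation is $\star$, then $\hth=t$. This has probability $\rho^{n/2}e^{-nc_Ht^2/2}$, and we let $\tau\to0$.

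(ii) Integrating \eqref{eq:key} over $0<u<1$ gives $\E\int_0^{\min\{H_+,1\}}e^{uH-u^2/2}du\le1$. The integral is at least $H_+$. Indeed, for $0\le H\le1$ the integrand is at least one, and for $H>1$ Jensen's inequality bounds the integral below by $e^{H/2-1/6}\ge e^{5/6}H/2\ge H$. So $\E H_+\le1$, likewise $\E H_-\le1$, and $m:=|\E H|\le1$.

To prove \eqref{eq:centered}, put $u=t\sqrt{nc_H}$. We may assume $e^{-u^2/4}<1/2$, so that $u>1\ge m$. By (i),
\[
\pr\{|H-\E H|\ge u\}\le e^{-(u-m)^2/2}+e^{-(u+m)^2/2}\le e^{-u^2/4}\big(e^{m^2/2}+\tfrac12e^{-m}\big).
\]
The last factor is convex in $m$ and is less than $2$ at $m=0$ and at $m=1$.

Finally, let $H'$ be an independent copy of $H$. By (i), $H_+^2$ and $H_-^2$ are stochastically dominated by $\chi_2^2$. Hence $\E(H-H')^2\le8$ and, for $j\ge2$,
\[
\E(H-H')^{2j}=2\E(H-H')_+^{2j}\le2^{j+1}\E(\chi_4^2)^j=2\cdot4^j(j+1)!\le8^j(2j-1)!!\,.
\]
The odd moments vanish, so $\E e^{s(H-\E H)}\le\E e^{s(H-H')}\le e^{8s^2/2}$.
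\end{proof}

For the multivariate results, write $F(u)=\Lambda_n(\theta^*+tu)$ and $Z(u)=e^{F(u)/q}$ for $u\in\B$. Chaining a root of the likelihood ratio is the method of \citet{IH}. For $q\le k$ the chaining series diverges. We therefore stop it at a finite level and use concavity below that scale.

\begin{lemma}\label{lem:incr}
Under {\rm(C.3)}, $\|Z(u')-Z(u)\|_q\le A|u'-u|$ for all $u,u'\in\B$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:incr}]
Let $u\ne u'$, $v=(u'-u)/|u'-u|$ and $\theta_s=\theta^*+t\{u+s(u'-u)\}$. Differentiating $Z$ along the segment, applying Minkowski's inequality and changing the measure, we get
\[
\|Z(u')-Z(u)\|_q\le\frac{t|u'-u|}q\int_0^1\Big(\E_{\theta_s}\Big|\sum_{i=1}^n\langle v,\dot l(X_i,\theta_s)\rangle\Big|^q\Big)^{1/q}ds .
\]
The integrand is at most $n\sigma$, which settles the case $p<2$.

Let $p\ge2$. All densities integrate to one, so (C.3) and Fubini's theorem give $\int_0^b\E_{\theta_s}\langle v,\dot l(X,\theta_s)\rangle ds=0$ for every $b\in[0,1]$. The summands are therefore centered for almost every $s$. Independent centered variables satisfy $\|\sum_iY_i\|_q^2\le(q-1)\sum_i\|Y_i\|_q^2$ for $q\ge2$ \citep{Rio}. Using this, or the variance if $q<2$, the integrand is at most $\sigma\sqrt{qn}$ for almost every $s$.
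\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
Put
\[
z=s/k\ge10,\qquad\varepsilon=1/z,\qquad J=\lfloor z-5.6\rfloor,\qquad w=e^{-J},\qquad W=zw .
\]
Then $W\le736ze^{-z}\le1/2$, and so $2w\le\varepsilon$.

\textbf{Step 1}. We bound $Z$ on a shifted net. For $0<\rho\le1$, a comparison of volumes shows that a maximal $\rho$-separated subset of the unit sphere has at most
\[
\frac{(1+\rho/2)^d-(1-\rho/2)^d}{(\rho/2)^d}\le2d(3/\rho)^k\le(12/\rho)^k
\]
points. For $0\le j\le J$, choose an $e^{-j}$-net $\mathcal N_j$ in the sphere of radius $1-\varepsilon$ with at most $(12e^j)^k$ points. Fix $\xi\in2w\B$, so that $\mathcal N_j+\xi\subset\B$. Link each point of $\mathcal N_j+\xi$, $j\ge1$, to a nearest point of $\mathcal N_{j-1}+\xi$, and each point of $\mathcal N_0+\xi$ to the origin. Links at level $j$ have length at most $e^{1-j}$. Since $Z(0)=1$, $k\ge q$ and $J+1\le z$, Lemma \ref{lem:incr} gives
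\begin{equation}\label{eq:chain}
\Big\|\max_{y\in\mathcal N_J}|Z(y+\xi)-1|\Big\|_q\le\sum_{j=0}^J(12e^j)^{k/q}Ae^{1-j}\le eAW(12e^J)^{k/q}.
\end{equation}

\textbf{Step 2}. We bound $F$ from below near the origin. Let $G=\{v\in W\B:F(v)\ge-q\}$. For fixed $v\in W\B$, Lemma \ref{lem:incr} gives
\[
\pr\{v\notin G\}\le\pr\{|Z(v)-1|\ge1-e^{-1}\}\le(1.6AW)^q .
\]
By Fubini's theorem and Markov's inequality, $G$ fills at least half the volume of $W\B$, except with probability at most $2(1.6AW)^q\le(3.2AW)^q$.

\textbf{Step 3}. Let $\mathcal E$ be the event that $G$ fills at least half of $W\B$ and $F(\omega)\ge s$ for some unit vector $\omega$. On $\mathcal E$, concavity gives $F\ge s-k-\varepsilon q$ on the set $(1-\varepsilon)\omega+\varepsilon G$. As $\varepsilon\le0.1$ and $(s-k)/q\ge9$, we have $Z-1\ge0.9e^{(s-k)/q}$ on this set.

Choose $y\in\mathcal N_J$ within distance $w$ of $(1-\varepsilon)\omega$. Since $\varepsilon W=w$, the set $(1-\varepsilon)\omega-y+\varepsilon G$ lies in $2w\B$ and fills at least the fraction $2^{-d-1}\ge8^{-k}$ of it. Averaging the $q$th power of \eqref{eq:chain} over $\xi\in2w\B$ therefore yields
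\[
8^{-k}\,0.9^q\,e^{s-k}\,\pr(\mathcal E)\le(eAW)^q(12e^J)^k .
\]
Hence $\pr(\mathcal E)\le(3.1AW)^q(96e^{1+J-z})^k\le(3.1AW)^q$. Together with Step 2, the probability in \eqref{eq:sphere} is at most $(6.3AW)^q\le(5000Aze^{-z})^q$. This is \eqref{eq:sphere}, because $qz=\alpha s$.

\textbf{Step 4}. Let $z\ge11$ and $\rho_j=(1-\varepsilon)^j$, $j\ge0$. If $F(u)\ge s$ for some $u\in\B$, then $u\ne0$ and some $\rho_j$ lies in $[(1-\varepsilon)|u|,|u|]$. Concavity gives $F(\rho_ju/|u|)\ge s-k$. Apply \eqref{eq:sphere} at level $s-k$ and radius $\rho_jt$, for which $A$ becomes $\rho_jA$. Summing over $j$, with $\sum_j\rho_j^q\le z$ and $5000e\le14000$, proves \eqref{eq:ball}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Suppose that $|\hth-\theta^*|\ge t$, and let $\omega$ be the unit vector in the direction of $\hth-\theta^*$. By concavity, $F(s\omega)$ is maximal over $s\in[0,1]$ at $s=1$. Lemma \ref{lem:concave} gives
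\begin{equation}\label{eq:height}
F(\omega)\ge r^2/2 .
\end{equation}
So \eqref{eq:first} follows from \eqref{eq:sphere}.

For \eqref{eq:second}, we locate a point of high likelihood from only $d$ blocks of data and test it on the other blocks. This is a sample compression argument in the sense of \citet{LW}. The use of Helly's theorem to find the $d$ blocks is as in \citet{CC}.

\textbf{Step 1}. Put $\gamma=c_Ht^2$, $N=\lceil r^2\rceil$ and $S=\alpha(2-\alpha)r^2/2$. Then $N>d$ and $10\le S\le N/2$. Split the sample into $N$ blocks, possibly empty, of sizes $n_j\le n/N+1$. Let $F_j$ be the contribution of block $j$ to $F$, and define on $\B$
\[
g_j(u)=\min\{F_j(\alpha u),\ \alpha F_j(u)+h_j\},\qquad h_j=\frac{\alpha(1-\alpha)n_j\gamma}2\le\frac{1+\gamma}8 .
\]
The functions $g_j$ are independent, continuous and concave, and $\E e^{g_j(u)}\le\E e^{F_j(\alpha u)}=1$. For a unit vector $\omega$, (C.1) gives $F_j(\alpha\omega)\ge\alpha F_j(\omega)+h_j$. So \eqref{eq:height} implies
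\begin{equation}\label{eq:sumg}
\sum_{j=1}^Ng_j(\omega)\ge\alpha F(\omega)+\frac{\alpha(1-\alpha)r^2}2\ge S .
\end{equation}

\textbf{Step 2}. Let $M_j=\max_{\B}g_j$. We claim that
\begin{equation}\label{eq:env}
\pr\{M_j\ge b\}\le Qe^{-b}\quad\text{for all }b\le S,\qquad Q:=e^{(1+\gamma)/8}\{14000(1+A)r^4\}^q .
\end{equation}
Indeed, with $s=(b-h_j)/\alpha\le r^2$ we have $e^b\pr\{M_j\ge b\}\le e^{h_j}e^{\alpha s}\pr\{\max_{\B}F_j\ge s\}$. If $s<11k$, this is at most $e^{h_j}e^{11q}\le Q$. Otherwise apply \eqref{eq:ball} to the block, noting that $A$ increases with the sample size and that $s/k\le r^2$.

\textbf{Step 3}. By \eqref{eq:env}, all $M_j$ are less than $S$, except with probability at most $NQe^{-S}$. Suppose that they are, and that \eqref{eq:sumg} holds. Then $-(N-2)S<g_j(\omega)<S$ for each $j$. The numbers $b_j=\lfloor Ng_j(\omega)\rfloor/N$ thus belong to a deterministic set $\Gamma\subset(-\infty,S]$ with at most $N(N-1)S+2\le N^3/2$ elements. They satisfy $\sum_jb_j\ge S-1$.

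The compact convex sets $C_j=\{u\in\B:g_j(u)\ge b_j\}$ all contain $\omega$. Let $u_0$ be the point of smallest norm in their intersection. There is a set $T$ of $d$ indices such that $u_0$ is also the point of smallest norm in $\bigcap_{j\in T}C_j$. This is clear if $u_0=0$. Otherwise the sets $C_1,\dots,C_N$ and the ball $\{|u|<|u_0|\}$ have no common point. By Helly's theorem, some $d+1$ of these convex sets have no common point. The ball must be among them, and the others give $T$.

Consequently, for some $T$ of size $d$ and some $(b_j)_{j\in T}\in\Gamma^d$, the following event occurs: $\bigcap_{j\in T}C_j$ is nonempty, and its point $u_0$ of smallest norm satisfies
\[
\sum_{j\notin T}g_j(u_0)\ge S-1-\sum_{j\in T}b_j .
\]
For fixed $T$ and $(b_j)_{j\in T}$, the point $u_0$ is a measurable function of the blocks in $T$, and it exists only if $M_j\ge b_j$ for all $j\in T$. Condition on these blocks and apply Markov's inequality with $\E e^{g_j(u)}\le1$ for $j\notin T$. By independence and \eqref{eq:env}, the event has probability at most
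\[
e^{1-S}\prod_{j\in T}e^{b_j}\pr\{M_j\ge b_j\}\le e^{1-S}Q^d .
\]
A union bound now gives
\[
\pr\{|\hth-\theta^*|\ge t\}\le NQe^{-S}+\binom Nd\Big(\frac{N^3}2\Big)^dQ^de^{1-S}\le(N^4Q)^de^{-S}.
\]
Finally $N\le1.05r^2$, so $N^4Q\le e^{\gamma/8}\{20000(1+A)r^{12}\}^q$. This proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Here $z:=r^2/(2k)=L+2\log L$. As $L\ge9$, we have $10\le z\le L^{4/3}$, and so $z^{3/2}e^{-z}\le e^{-L}$. Also $A\le\sqrt{2z\kappa/\alpha}$ and $5000\sqrt2\le e^9$. The right side of \eqref{eq:first} is thus at most $(e^{9-L}\sqrt{\kappa/\alpha})^q=\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fisher}]
Let $\varepsilon=(\lambda-c)/2$ and let $M$ be large. Put $U(x)=\ddot l(x,\theta^*)-\varepsilon\Id$ if, in operator norm, $\|\ddot l(x,\theta^*)\|\le M$ and $\|\ddot l(x,\theta)-\ddot l(x,\theta^*)\|\le\varepsilon$ for all $|\theta-\theta^*|\le1/M$. Put $U(x)=0$ otherwise. Then $U$ is bounded, $U\preceq M\Id$, and $\ddot l(x,\theta)\succeq U(x)$ for $|\theta-\theta^*|\le1/M$. By dominated convergence we can fix $M$ with $\E U(X)\succ c\,\Id$. Hoeffding's inequality, applied to each entry, gives $\sum_iU(X_i)\succeq nc\,\Id$ outside an event of probability at most $2d^2e^{-c_0n}$, for some $c_0>0$.

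Let $t\le1/M$ satisfy $ct^2/2\le c_0$. Repeat the proof of \eqref{eq:second} with $c_H=c$ and $h_j=\alpha(1-\alpha)n_jMt^2/2$. This changes $Q$ by a factor that does not depend on $n$. Outside the exceptional event, $F$ is $r^2$-strongly concave on $\B$, so \eqref{eq:height} holds. Moreover,
\[
g_j(\omega)\ge\alpha F_j(\omega)+\frac{\alpha(1-\alpha)t^2}2\sum_{i\in\text{block }j}\langle\omega,U(X_i)\omega\rangle ,
\]
so \eqref{eq:sumg} holds too. These were the only uses of (C.1), and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After rescaling the parameter we may take $\theta^*=0$, $t=1$ and $c_H=\gamma$, so that $r^2=n\gamma$. We assume $r\ge1$. All limits as $r\to\infty$ below are uniform in $n$ and in the parameters $\beta\in[0,1]$ and $\eta\in(0,1/n]$, which are chosen at the end.

\textbf{Step 1}. We construct the model. Put
\[
a=\gamma+(1-\beta)(n-1)\gamma+1,\qquad b=1+r^{-2},\qquad D=ab-\gamma b^2/2,
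\]
\[
w=\frac{e^{-D/k}}{2r^2},\qquad\tau=\frac wr,\qquad\rho=1-\gamma\tau^2 .
\]
These numbers satisfy
\begin{equation}\label{eq:param}
\gamma b\le a\le2r^2,\quad0\le D\le(1-\beta)(n-1)\gamma+\frac\gamma2+3,\quad\tau\le\frac1{2r^3},\quad1-\rho\le\frac1{4r^4}.
\end{equation}
Let $\mu$ be the uniform probability on the unit sphere. For a unit vector $v$, define
\[
T_v=\{y:\langle y,v\rangle\le b,\ |y-\langle y,v\rangle v|\le w\},\qquad
\psi_v(y)=\exp\Big\{-1+a\langle y,v\rangle-\frac{\gamma|y|^2}{2\rho}\Big\}1\{y\in T_v\}.
\]
We check that $\Psi(y):=\int\psi_v(y)\mu(dv)\le1$. For $|y|\le1/a$ we have $\psi_v(y)\le1$. For $|y|>1/a$ we use $\psi_v\le e^D1_{T_v}$, which holds because $as-\gamma s^2/2$ increases on $(-\infty,b]$. Under $\mu$, the squared sine of the angle between $v$ and $y$ has the law $\mathrm{Beta}(k/2,1/2)$, which stochastically dominates $\mathrm{Beta}(k/2,1)$. Hence $\mu\{v:y\in T_v\}\le(w/|y|)^k\le(wa)^k\le e^{-D}$, as required.

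An observation is generated as follows, and its type is recorded. With probability $1-\eta$, report a $N(\theta,\Id/\gamma)$ vector (type 0). Otherwise run the \emph{ridge experiment}: draw $Y\sim N(\theta,\tau^2\Id)$, report a unit vector $v$ according to the sub-probability $\psi_v(Y)\mu(dv)$ (type 1), and report $Y$ with the remaining probability $1-\Psi(Y)$ (type 2). The dominating measures for the three types are $(1-\eta)dy$, $\eta\mu$ and $\eta\{1-\Psi(y)\}dy$.

\textbf{Step 2}. We verify the assumptions. Types 0 and 2 have Gaussian densities with precisions $\gamma$ and $\tau^{-2}\ge\gamma$. For type 1, completing the square gives, with $\zeta\sim N(0,\Id)$,
\begin{equation}\label{eq:ridge}
f(v,\theta)=\E_\theta\psi_v(Y)=\rho^{d/2}e^{-1+\rho\tau^2a^2/2}\,e^{\rho a\langle\theta,v\rangle-\gamma|\theta|^2/2}\,
\pr\{\rho(\theta+\tau^2av)+\sqrt\rho\,\tau\zeta\in T_v\}.
\end{equation}
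The last factor is positive and smooth in $\theta$. It is log-concave, because $T_v$ is convex and convolution preserves log-concavity \citep{Prekopa}. So (C.1) holds. In the ridge experiment, $-\dot l(X,\theta)$ is the conditional expectation of $(Y-\theta)/\tau^2$ given the report $X$. By Jensen's inequality, for all $\theta$ and all $|u|=1$,
\begin{equation}\label{eq:moment}
\E_\theta|\langle u,\dot l(X,\theta)\rangle|^p\le m_p^p\big(\gamma^{p/2}+\eta\tau^{-p}\big).
\end{equation}

\textbf{Step 3}. We estimate the probability and the slope of a ridge. If $|\zeta|\le r$, then $\rho\tau^2av+\sqrt\rho\,\tau\zeta\in T_v$. Hence $f(v,0)\ge\rho^{d/2}e^{-1}\pr\{|\zeta|\le r\}\ge1/3$ for large $r$.

Write $\theta=sv+\theta_\perp$ with $\theta_\perp$ orthogonal to $v$. Then \eqref{eq:ridge} is a function of $s$ times a function of $\theta_\perp$, and
\[
\partial_s\log f(v,\theta)\big|_{s=1}=\rho a-\gamma-\frac{\sqrt\rho}\tau\,\frac{\phi(z)}{\Phi(z)},\qquad z=\frac{b-\rho-\rho\tau^2a}{\sqrt\rho\,\tau}.
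\]
By \eqref{eq:param}, $z\ge1/(2r^2\tau)\ge r$, and so $1/\tau\le2z^3$. The subtracted fraction is thus at most $4z^3\phi(z)$, which tends to zero as $r\to\infty$. So does $(1-\rho)a$. For large $r$, therefore,
\begin{equation}\label{eq:slope}
\partial_s\log f(v,\theta)\big|_{s=1}\ge a-\gamma-1=(1-\beta)(n-1)\gamma .
\end{equation}

\textbf{Step 4}. Suppose that one observation is of type 1, with value $v$, and that the other $n-1$ are of type 0 and satisfy $\sum\langle X_i,v\rangle\ge\beta(n-1)$. The log-likelihood is then a strictly concave function of $s$ plus a function of $\theta_\perp$. The type 0 observations contribute at least $-(1-\beta)(n-1)\gamma$ to its derivative at $s=1$. By \eqref{eq:slope} the total derivative is nonnegative, so $\langle\hth,v\rangle\ge1$. Hence
\begin{equation}\label{eq:lower}
\pr\{|\hth|\ge1\}\ge\frac{n\eta}3(1-\eta)^{n-1}\,\Phi\big(-\beta\sqrt{(n-1)\gamma}\big),
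\end{equation}
where $(1-\eta)^{n-1}\ge e^{-1}$.

For (i), take $\beta=0$ and $\eta=1/n$. The right side of \eqref{eq:lower} is at least $1/(6e)>1/17$. For $p=2$, the right side of \eqref{eq:moment} equals $\gamma(1+4r^4e^{2D/k})$. Since $D\le r^2+3$, this is at most $\gamma e^{3r^2/k}$ for large $r$.

For (ii), take $\beta=\alpha=p/k$ and $\eta=\tau^pn^{-\max\{1,p/2\}}$. Then $\eta\tau^{-p}\le n^{-p/2}=\gamma^{p/2}r^{-p}$, so \eqref{eq:moment} gives the stated $\sigma$. Also
\[
n\eta=n^{-(p/2-1)_+}(2r^3)^{-p}e^{-\alpha D},\qquad
\alpha D+\frac{\alpha^2(n-1)\gamma}2\le\frac{\alpha(2-\alpha)r^2}2+3,
\]
where the inequality follows from \eqref{eq:param}. Insert these in \eqref{eq:lower} and use $\Phi(-y)\ge\phi(y)/(1+y)$ for $y\ge0$. This gives the claimed bound for large $r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
In \eqref{eq:second}, $A$ and $r$ grow polynomially in $n$. Hence $\limsup_n\sup_{\mathcal M}n^{-1}\log\pi_n\le-\alpha(2-\alpha)c_Ht^2/2$. It remains to find fixed models whose rates approach this value. If $p\ge k$, the model $N(\theta,\Id/c_H)$ belongs to $\mathcal M$ and has $\pi_n\ge\Phi(-r)$, which suffices.

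Let $p<k$ and $0<\varepsilon<1/2$. For each $j$ with $jc_Ht^2\ge r_0^2$, take the ridge experiment and the weight $\eta_j$ used for sample size $j$ in Theorem \ref{thm:lower}(ii). Define one model that runs the $j$th ridge experiment with probability $\varepsilon j^{-2}\eta_j$ and records $j$. With the remaining probability, which is at least $1-2\varepsilon$, it reports an observation of type 0. This model satisfies (C.1). As in \eqref{eq:moment}, the $p$th moments of its score are at most $(1+2\varepsilon)m_p^pc_H^{p/2}$, so it belongs to $\mathcal M$ for small $\varepsilon$.

At sample size $n$, apply Step 4 of the preceding proof to the $n$th ridge experiment. This gives \eqref{eq:lower} with $n\eta(1-\eta)^{n-1}$ replaced by $\varepsilon n^{-1}\eta_n(1-2\varepsilon)^{n-1}$. Therefore
\[
\liminf_{n\to\infty}\frac{\log\pi_n}n\ge-\frac{\alpha(2-\alpha)c_Ht^2}2+\log(1-2\varepsilon),
\]
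and we let $\varepsilon\to0$.
\end{proof}

\end{document}
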